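# Testing Pareto Optimal Committees: Ballot Shapes and the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given agents' weak orders over alternatives, we ask whether a committee is Pareto optimal under the responsive (RS), downward lexicographic (DL) or upward lexicographic (UL) set extension. Aziz, Lang and Monnot proved coNP-completeness for an unbounded number of agents, and a dichotomy for dichotomous preferences.

We extend their dichotomy to any number of equivalence classes. For each extension we give a criterion on the permitted class sizes. The problem is in P when the criterion holds. It is coNP-complete when, for all large numbers of alternatives, sizes violating the criterion are permitted and can be computed efficiently.

We also settle the complexity for every fixed number $n$ of agents. Under RS, the problem is in P for two agents and coNP-complete for three agents with strict preferences. Under DL and UL it is in P for every fixed $n$, even with ties: a dominated committee can be improved by exchanging at most $f(n)$ alternatives. The bound $f$ is not explicit.

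## 1 Introduction

Pareto optimality requires that no change can benefit one agent without harming another. When a committee is already in place, it is natural to ask whether such a change exists. Agents usually rank only single alternatives, so the answer depends on the *set extension* that turns their rankings into comparisons between committees.

Aziz, Lang and Monnot (2018) studied this question for five extensions. They showed that testing Pareto optimality under RS is coNP-complete for strict preferences, and for dichotomous preferences with top classes of size three. For dichotomous preferences with top classes of size at most two, they gave a polynomial-time algorithm. Their results for dichotomous preferences also apply to DL and UL.

This leaves two questions. First, ballots need be neither dichotomous nor strict. An agent might, for instance, name two favourites and one alternative that she opposes. Which ballots allow efficient testing? Second, the reductions use more agents as the instance grows. Does the problem stay hard for a small panel choosing from a long list?

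**Contributions.** We answer both questions for RS, DL and UL. The *shape* of a weak order on $m$ alternatives is the set of positions after which a new equivalence class begins. Table 1 lists the *easy* families of shapes, for which we give polynomial-time algorithms. We reduce satisfiability to every other family on sufficiently many alternatives, in the uniform sense of Section 4. In particular, every finite set of ballot formats gives a problem that is in P or coNP-complete.

| Extension | Easy families of shapes | Fixed number $n$ of agents |
|---|---|---|
| RS | (a) each shape lies in $\{1,2,m-1\}$; or (b) each shape lies in $\{1,m-2,m-1\}$ (Th. 1) | coNP-complete for $n\ge3$, even for strict preferences (Th. 2); in P for $n\le2$ (Th. 3) |
| DL | (a) each shape lies in $\{1,2\}$ or in $\{1,m-1\}$; or (b) each shape lies in $\{1\}$ or in $\{m-2,m-1\}$ (Th. 4) | in P (Th. 5) |
| UL | (a) each shape lies in $\{m-2,m-1\}$ or in $\{1,m-1\}$; or (b) each shape lies in $\{m-1\}$ or in $\{1,2\}$ (Cor. 1) | in P (Cor. 2) |

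*Table 1: Complexity of testing Pareto optimality. The committee size is part of the input.*

The two classifications point in opposite directions. RS has more easy families than DL or UL, but it is the only one of the three that is hard for a fixed number of agents. For DL and UL with ties, we also show that the degree of the polynomial must grow with $n$ unless FPT = W[1].

## 2 Related Work

The closest work is that of Aziz, Lang and Monnot (2018) and its journal version (Aziz and Monnot, 2020), which treat dichotomous and strict preferences. We claim no novelty for the cases they cover. Their dichotomy concerns the families $\{\{1\},\dots,\{t\}\}$, which are easy exactly when $t\le2$. Part (A) of our Lemma 1 is their vertex cover reduction, and our Lemma 3 extends their algorithmic result, which rests on bipartite vertex cover.

A second line of work studies the structure of Pareto optimal committees. Schünke (2026) shows that on two interval domains of approval ballots, a dominated committee can be improved by a single swap. Becker et al. (2026) study fractional Pareto optimality, a stronger property that can be tested by linear programming. Lainé et al. (2025) examine which ordinal rules return Pareto optimal committees.

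We also use tools from other areas. Hardness for three agents comes from the uniqueness problem of discrete tomography (Gardner, Gritzmann and Prangenberg, 1999). Theorem 5 combines a new exchange argument with Dickson's lemma (Dickson, 1913) and the standard finiteness argument for integer test sets (Graver, 1975).

## 3 Setup

There are $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ has a weak order on $A$ with equivalence classes $E_i^1,\dots,E_i^{k_i}$, listed from best to worst. The order is *strict* if all classes are singletons, and *dichotomous* if $k_i=2$. A *committee* is a subset of $A$ of a given size $k$.

The *upper sets* of agent $i$ are $U_i^t=E_i^1\cup\dots\cup E_i^t$ for $1\le t<k_i$. Their sizes are her *cuts*, and the set of her cuts is her *shape*. A list of the alternatives together with a shape determines a weak order, obtained by breaking the list after each cut.

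A *format* is a fixed sequence of class sizes with exactly one entry $*$, standing for a class that holds all remaining alternatives. For example, the format $(2,*,1)$ has shape $\{2,m-1\}$.

## 4 Set Extensions and Pareto Optimality

**Set extensions.** Let $V$ and $W$ be committees.

- Under RS, agent $i$ weakly prefers $V$ to $W$ if some bijection from $W$ to $V$ maps every alternative to one that she likes at least as much.
- Under DL, she prefers the committee with more alternatives in the first class where their counts differ.
- Under UL, she prefers the committee with fewer alternatives in the last class where their counts differ.

She is indifferent if all counts agree. For an extension $\mathcal E$, a committee is *dominated* if another committee is weakly better for all agents and strictly better for one. Otherwise it is Pareto optimal, or *$\mathcal E$-efficient*.

**Moves and gains.** Fix the committee $W$ to be tested. Its elements are *members*, and the other alternatives are *outsiders*. The *gain* of $X\subseteq A$ on $S\subseteq A$ is
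$$g_X(S)=|(S\cap X)\setminus W|-|S\cap X\cap W|.$$
We call $X$ a *move* if $g_X(A)=0$, so that $W\triangle X$ is a committee. The gains of agent $i$ are $g_X(U_i^1),\dots,g_X(U_i^{k_i-1})$, in this order. She *accepts* $X$ if she weakly prefers $W\triangle X$ to $W$. The move is *improving* if $W\triangle X$ dominates $W$.

**Remark 1.** An agent accepts a move

- under RS if and only if none of her gains is negative;
- under DL if and only if her first nonzero gain, if any, is positive;
- under UL if and only if her last nonzero gain, if any, is positive.

For RS, match the $j$th best alternatives of the two committees for each $j$. The other cases follow by summing class counts. In all three cases, an accepting agent is strictly better off exactly when one of her gains is nonzero. In particular, testing efficiency is in coNP.

If her shape lies in $\{s,s+1\}$, her gains differ by at most one and cannot have opposite signs. The three extensions then agree for her.

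**Example 1.** Let $W=\{b,b'\}$, and let an agent have the strict order $a,b,b',a'$. The move consisting of all four alternatives has gains $1,0,-1$. She accepts it under DL, but not under RS or UL.

**Remark 2 (mirroring).** Reverse every order and replace $W$ by $A\setminus W$. The moves stay the same, each cut $s$ becomes $m-s$, and each sequence of gains is reversed. Thus mirroring preserves RS-improving moves and exchanges DL with UL.

**Easy and hard families.** A family of shapes on $m$ alternatives is *$\mathcal E$-easy* if it satisfies condition (a) or (b) in the corresponding row of Table 1.

Testing is *uniformly hard* on a class of families if there are a polynomial $p$ and an algorithm with the following property. The algorithm receives a CNF formula $\varphi$, any $m\ge p(|\varphi|)$, and any family $\Sigma$ in the class on $m$ alternatives. In time polynomial in $m+|\Sigma|$, it constructs a profile with all shapes in $\Sigma$ and a committee that is efficient if and only if $\varphi$ is unsatisfiable.

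**Remark 3.** Suppose that testing is uniformly hard on the families that are not easy. Then it is coNP-complete on any domain for which a non-easy family of permitted shapes can be computed in time polynomial in $m$, for all large $m$. For a finite set of formats, each cut is a constant or $m$ minus a constant, so easiness does not depend on $m$ once $m$ is large. Instances with bounded $m$ can be solved by enumeration. Our classifications therefore give a P versus coNP-complete dichotomy for finite sets of formats.

**Clause systems.** A *clause system* is a set $K$ of members and outsiders, together with clauses $x\to y$ or $x\to y\vee z$ on distinct alternatives. A set satisfies a clause if it omits $x$ or contains an alternative on the right-hand side. A *solution* is a nonempty move $X\subseteq K$ that satisfies every clause. In clause types, $a,a',a''$ denote outsiders and $b,b'$ denote members.

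**Lemma 1.** *Deciding whether a clause system has a solution is NP-hard for each of the following sets of clause types:*

- (A) $b\to a\vee a'$;
- (B) $a\to b\vee b'$;
- (C) $a\to a'\vee a''$;
- (D) $a\to a'$ *and* $a\to b$;
- (E) $a\to b$ *and* $b\to a$.

*Proof.* For (A) and (C), take a Vertex Cover instance with vertex set $V$ and bound $1\le\kappa\le|V|$. The outsiders are the vertices, and there are $\kappa$ members. For each edge $uv$, add $x\to u\vee v$ for every member $x$ in case (A), and for every vertex $x\notin\{u,v\}$ in case (C). A solution contains both a member and an outsider, so its outsiders form a vertex cover of size at most $\kappa$. Conversely, a cover of size exactly $\kappa$, together with all members, is a solution. Exchanging members and outsiders in (A) gives (B).

For (D), take a Clique instance with $\nu$ vertices and target $2\le q\le\nu$. Put $J=\binom q2$ and $L=\nu+1$. The members are the vertices and a set $Z$ of $LJ-q$ further alternatives. For each edge, create $L$ outsiders, called its copies, and join them in a directed cycle of implications. Each copy also implies both endpoints of its edge and every element of $Z$.

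A solution consists of all copies of some $j\ge1$ edges, all of $Z$, and some $\nu'$ vertices that include the endpoints of these edges. Since it is a move, $Lj=LJ-q+\nu'$. As $|\nu'-q|<L$, we get $j=J$ and $\nu'=q$, so the vertices form a clique. Conversely, a clique of size $q$ gives such a solution.

For (E), start from (D). For each clause $a\to a'$, create a member $\beta$ and an outsider $\alpha$, and replace the clause by
$$a\to\beta,\qquad \beta\to\alpha,\qquad \alpha\to\beta,\qquad \beta\to a'.$$
An old solution extends to a new one by including $\alpha$ and $\beta$ exactly when it includes $a$. A new solution contains both or neither of $\alpha,\beta$, and it contains $a'$ if it contains them. Its restriction to the old alternatives is therefore a nonempty move satisfying the old clauses. ∎

To turn a clause system into a profile, take $m\ge2|K|+4$ and add a set $D$ of $m-|K|$ *dummies*. A weak order on $K\cup D$ *expresses* a clause if, among the moves contained in $K$, it accepts exactly those that satisfy the clause. This does not depend on whether the dummies are members.

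**Lemma 2.** *Let $\mathcal E$ be RS or DL. Suppose we are given a nonempty shape $\sigma$ and, for each clause, an order expressing it under $\mathcal E$. In polynomial time we can add orders of shape $\sigma$ and choose a committee that is dominated if and only if the clause system has a solution.*

*Proof.* Let $P$ and $M$ be the outsiders and members in $K$, and let $s=\min\sigma$. We add agents of shape $\sigma$ with the following lists.

- If $s\le m/2$, let $W=M\cup D$. For each $\delta\in D$, add a *guard* with list $D,P,M$, beginning with $\delta$. For each $a\in P$, add an agent with list $a,D,P\setminus\{a\},M$.
- If $s>m/2$, let $W=M$. For each $\delta\in D$, add a guard with list $P,M,D$, ending with $\delta$. For each $b\in M$, add an agent with list $P,M\setminus\{b\},D,b$.

Note that $|D|\ge m/2$. In the first case, a guard's top class consists of dummies, all members. In the second, its complement consists of dummies, all outsiders. In both cases, a move containing $\delta$ gives the guard of $\delta$ a negative first gain. Hence every improving move lies in $K$ and is a solution.

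Conversely, let $X$ be a solution. The clause agents accept it. The added agents list $P$ before $M$, so none of their gains is negative. Finally, $X$ contains some $a\in P$ and some $b\in M$. The agent added for $a$ in the first case, or for $b$ in the second, has first gain $1$. ∎

All easy families will be handled by one algorithm.

**Lemma 3.** *Suppose all cuts lie in $\{1,2,m-1\}$. Suppose also that the moves each agent accepts are described by given conditions of the forms $x\notin X$ and $x\to a$, where $a$ is an outsider. Then an improving move, if one exists, can be found in polynomial time.*

*Proof.* Fix a list for each agent $i$, and let $Q_i$ consist of its first two entries and its last entry. Her gains from a move $X$ depend only on $X\cap Q_i$.

Enumerate all pairs $(i,I)$ in which $I$ is a move of size at most six that makes $i$ strictly better off. For each pair, maximize $|X\cap W|-|X\setminus W|$ over all sets $X$ that satisfy every agent's conditions, contain $I$, and avoid $Q_i\setminus I$. This asks for a maximum-weight set closed under implications, which can be found by a minimum cut computation (Picard, 1976). Prescribed inclusions and exclusions are enforced by large weights.

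If the problem is feasible and its optimum is nonnegative, delete members outside $I$ from an optimal set until it becomes a move. This is possible because $|I\cap W|=|I\setminus W|\le|X\setminus W|$. No condition is violated, since no implication has a member as its conclusion. The resulting move agrees with $I$ on $Q_i$, so it is improving.

Conversely, let $X$ be an improving move that makes $i$ strictly better off. Adding at most three elements of $X$ to $X\cap Q_i$ gives a move $I$. The pair $(i,I)$ is enumerated, and $X$ is feasible for it with value zero. ∎

## 5 Responsive Set Extension

We begin with the classification by shapes.

**Theorem 1.** *If the shapes of a profile form an RS-easy family, then RS-efficiency can be tested, and a Pareto improvement found if one exists, in polynomial time. On all other families, testing is uniformly hard.*

*Proof.* Suppose that condition (a) holds. Each cut imposes its own requirement on a move $X$.

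- Cut $1$ excludes the top alternative from $X$ if it is a member.
- Cut $m-1$ excludes the bottom alternative if it is an outsider.
- Cut $2$ excludes the top two alternatives if both are members. It imposes $b\to a$ if they are a member $b$ and an outsider $a$, and nothing if both are outsiders.

Lemma 3 therefore applies. Condition (b) follows by mirroring.

Now let $\Sigma$ be a family that is not RS-easy. By Lemma 1, we can translate $\varphi$ into a clause system of any of the five types. Choose $p$ so that $m\ge\max\{7,2|K|+4\}$ for all five. By Lemma 2, it suffices to express the clauses of one of these systems with shapes from $\Sigma$.

For a given clause, let $R$ list the alternatives of $K$ that are not in the clause, outsiders first. We place $R$ in consecutive positions and fill all unspecified positions with dummies. For a move $X\subseteq K$, write $\bar x=1$ if $x\in X$ and $\bar x=0$ otherwise.

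*Case 1: some shape has a cut between $3$ and $m-3$.* Let $s$ be the least such cut of this shape.

If $s\le m/2$, we use system (A). For $b\to a\vee a'$, put $a,a',b$ in positions $s-2,s-1,s$, followed by $R$. The gain at cut $s$ is $\bar a+\bar a'-\bar b$. If the clause fails, this gain is $-1$ and all earlier gains are zero. If it holds, the gains up to cut $s$ are nonnegative. So are the later ones, because along $R$ the running gain first rises and then falls to zero.

If $s>m/2$, we use system (B). For $a\to b\vee b'$, start $R$ at position $3$ and put $a,b,b'$ in positions $s+1,s+2,s+3$. All gains before cut $s$ are zero, since the only possible earlier cuts are $1$ and $2$. The gain at cut $s$ is $\bar b+\bar b'-\bar a$. Each later gain is $\bar b+\bar b'$, $\bar b'$ or zero.

*Case 2: all cuts lie in $\{1,2,m-2,m-1\}$, and both $2$ and $m-2$ occur.* We use system (E), starting $R$ at position $3$.

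For $b\to a$, take a shape with cut $2$ and put $a,b$ in positions $1,2$. The gain at cut $2$ is $\bar a-\bar b$. The gain at cut $1$, if present, is $\bar a$, and all other gains are zero.

For $a\to b$, take a shape with cut $m-2$ and put $a,b$ in positions $m-1,m$. The gain at cut $m-2$ is $\bar b-\bar a$. The gain at cut $m-1$, if present, is $\bar b$, and all other gains are zero.

These cases cover every family that is not RS-easy. In each construction, all gains are nonnegative if the clause holds, and the first nonzero gain is negative if it fails. Thus the orders express their clauses under both RS and DL. ∎

**A fixed number of agents.** For a point $(x,y)\in\mathbb Z^2$, put
$$\phi_1(x,y)=x,\qquad \phi_2(x,y)=y,\qquad \phi_3(x,y)=-x-y.$$
Two finite sets have the *same X-rays* if, for $i=1,2,3$, they have equally many points on every line on which $\phi_i$ is constant. Gardner, Gritzmann and Prangenberg (1999) proved that the following problem is NP-complete: given a finite set $F\subseteq\mathbb Z^2$, is there a different subset of $\mathbb Z^2$ with the same X-rays? Their theorem covers any three fixed, pairwise nonparallel lattice directions.

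**Theorem 2.** *For every fixed $n\ge3$, testing RS-efficiency is coNP-complete, even for strict preferences.*

*Proof.* Agents can be duplicated, so let $n=3$. Given $F$, put $A=\phi_1(F)\times\phi_2(F)$ and $W=F$. There are at most $|F|^2$ alternatives, and every set with the same X-rays as $F$ is a committee. Agent $i$ ranks the alternatives by decreasing $\phi_i$. Among alternatives of equal value she puts outsiders before members, and she breaks the remaining ties arbitrarily.

Suppose that $F'\ne F$ has the same X-rays as $F$. The move $F\triangle F'$ has gain zero on each line of constant $\phi_i$. Within each such line, agent $i$ lists outsiders first, so none of her gains is negative. Her order is strict and the move is nonempty, so some gain is nonzero. Hence $F'$ dominates $F$.

Conversely, suppose that $F'$ dominates $F$. For each $i$ there is a bijection $\pi_i:F\to F'$ with $\phi_i(\pi_i(w))\ge\phi_i(w)$ for all $w\in F$. Since $\phi_1+\phi_2+\phi_3=0$,
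$$\sum_{i=1}^3\sum_{w\in F}\bigl(\phi_i(\pi_i(w))-\phi_i(w)\bigr)=0.$$
Every term is nonnegative, so every term is zero. Thus each $\pi_i$ preserves $\phi_i$, and $F'\neq F$ has the same X-rays as $F$. ∎

The number three is best possible unless P = NP.

**Theorem 3.** *For at most two agents with arbitrary weak orders, RS-efficiency can be tested, and a Pareto improvement found if one exists, in polynomial time.*

*Proof.* Write $x(S)=\sum_{y\in S}x_y$. Maximize $\sum_{i,t}x(U_i^t)$ over $x\in[0,1]^A$, subject to $x(A)=k$ and $x(U_i^t)\ge|W\cap U_i^t|$ for all $i,t$.

The constrained sets form two chains. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41). An optimal vertex is therefore a committee that all agents weakly prefer to $W$. By Remark 1, $W$ is dominated exactly when the optimum exceeds the value of $W$, and this committee then dominates it. ∎

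## 6 Downward Lexicographic Set Extension

Under DL, a gain at the top of a ballot outweighs a loss at the bottom. This allows new clauses to be expressed and makes more families hard.

**Theorem 4.** *If the shapes of a profile form a DL-easy family, then DL-efficiency can be tested, and a Pareto improvement found if one exists, in polynomial time. On all other families, testing is uniformly hard.*

*Proof.* Under condition (b), DL agrees with RS by Remark 1, and Theorem 1 applies. Under condition (a), DL agrees with RS for every permitted shape except $\{1,m-1\}$. Consider an agent of that shape, with top alternative $x$ and bottom alternative $y$.

- If $x$ is a member, she requires $x\notin X$, and also $y\notin X$ if $y$ is an outsider.
- If $x$ is an outsider, she requires $y\to x$ if $y$ is an outsider, and nothing otherwise.

Together with the conditions in the proof of Theorem 1, this shows that Lemma 3 applies.

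Now let $\Sigma$ be a family that is not DL-easy. Cases 1 and 2 of that proof apply unchanged. In the remaining cases, all cuts lie in $\{1,2,m-2,m-1\}$. We keep the same notation and start $R$ at position $3$.

*Case 3: the cut $m-2$ does not occur.* Since (a) fails, some shape contains both $2$ and $m-1$. We use system (C). For $a\to a'\vee a''$, put $a',a''$ in positions $1,2$ and $a$ in position $m$. The gains are $\bar a'$ (if cut $1$ is present), then $\bar a'+\bar a''$, and then $-\bar a$. The first nonzero gain is negative exactly when the clause fails.

*Case 4: the cut $m-2$ occurs and the cut $2$ does not.* We use system (D). Clauses $a\to b$ are expressed as in Case 2. Since (b) fails, some shape contains $1$ and at least one of $m-2,m-1$. For $a\to a'$, take this shape and put $a'$ first and $a$ last. The first gain is $\bar a'$ and each later gain is $-\bar a$, so the order expresses the clause. ∎

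**A fixed number of agents.** If agents have many classes, the number of distinct types of alternatives is unbounded even for fixed $n$. We show that small exchanges nevertheless suffice under DL.

We use Dickson's lemma in two forms. Every subset of $\mathbb N^d$ has finitely many coordinatewise minimal elements. Every infinite sequence in $(\mathbb N\cup\{\infty\})^d$ has an infinite coordinatewise nondecreasing subsequence. The next lemma is a standard consequence of the first form.

**Lemma 4.** *For every $d$ there is a number $\gamma(d)$ with the following property. If a move $X$ has nonnegative gain on each of at most $d$ given sets, then $X$ can be partitioned into moves of size at most $\gamma(d)$, each with nonnegative gain on all these sets.*

*Proof.* Adding empty sets if necessary, call the sets $C_1,\dots,C_d$. Classify alternatives into $2^{d+1}$ types by membership in $W,C_1,\dots,C_d$. If a vector $v$ counts the elements of each type in a set, then the gains of that set on $A,C_1,\dots,C_d$ are linear forms $L_0(v),\dots,L_d(v)$ depending only on $d$.

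Consider all vectors $(v,L_1(v),\dots,L_d(v))$ with nonnegative integer entries, $v\ne0$ and $L_0(v)=0$. Finitely many of them are minimal. Let $\gamma(d)$ be the largest coordinate sum of $v$ among the minimal ones.

If $X$ is nonempty, its vector is at least some minimal vector, which is the vector of a nonempty subset $Y\subseteq X$. Both $Y$ and $X\setminus Y$ are moves with nonnegative gains on all $C_j$, and $|Y|\le\gamma(d)$. Repeat with $X\setminus Y$. ∎

The pieces given by Lemma 4 respect only a bounded number of classes. The idea of the next proof is to alter a few pieces so that every agent whose later classes could matter gains strictly within the first few.

**Theorem 5.** *For every $n$ there is a number $f(n)$ such that, in every profile of $n$ weak orders, every DL-dominated committee has an improving move of size at most $f(n)$. Hence, for every fixed $n$, DL-efficiency can be tested, and a Pareto improvement found if one exists, in polynomial time.*

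*Proof.* The second claim follows from the first by enumerating the $O(m^{f(n)})$ small moves.

Suppose that the first claim fails for some $n$. Then there is a sequence of instances, each with a smallest improving move $X$, such that $|X|\to\infty$. In each instance, delete the alternatives outside $X$ and discard empty classes. This does not affect which subsets of $X$ are improving moves.

Let $\ell_j(x)$ be the index of agent $j$'s class containing $x$. Let $z_i$ be the number of consecutive classes of agent $i$, starting from her first, on which $X$ has gain zero. If she has a further class, then $X$ has positive gain on $E_i^{z_i+1}$, and we call this class her *pivot*. For $h\le z_i$, the class $E_i^h$ is a nonempty subset of $X$ with gain zero, so we can choose a member $b_{i,h}\in E_i^h$.

*Step 1: passing to a limit.* Pass to a subsequence of instances on which each $z_i$ is constant or tends to infinity. Call agent $i$ *shallow* in the first case and *deep* in the second. By a diagonal argument, we may also assume that for every deep $i$ and every $h$, the vector $(\ell_j(b_{i,h}))_{j\le n}$ converges to a limit $\tau(i,h)\in(\mathbb N\cup\{\infty\})^n$.

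By Dickson's lemma, each deep $i$ has an infinite set $H_i$ of indices $h$ along which $\tau(i,h)$ is coordinatewise nondecreasing. Let $H_i^-$ consist of the $n$ smallest elements of $H_i$. Choose an integer $T$ larger than all elements of all the sets $H_i^-$, and larger than $z_i$ for every shallow $i$. Put $\gamma=\gamma(nT)$. Let $H_i^+$ consist of $n\gamma+n$ elements of $H_i$ that exceed $T$.

These finitely many indices do not depend on the instance. We can therefore fix one instance so far along the sequence that $|X|>n\gamma$ and, for every deep $i$, we have $z_i\ge\max H_i^+$ and
$$\min\{\ell_j(b_{i,h}),T+1\}=\min\{\tau_j(i,h),T+1\}$$
for all $j$ and all $h\in H_i^-\cup H_i^+$. By the monotonicity of $\tau$,
$$\ell_j(b_{i,h'})\le t\ \Longrightarrow\ \ell_j(b_{i,h})\le t \tag{1}$$
for all $h\in H_i^-$, $h'\in H_i^+$, agents $j$, and $t\le T$.

*Step 2: a small move.* Call the first $\min\{T,z_i+1\}$ classes of agent $i$, as far as they exist, her *early* classes. For a deep agent these are her first $T$ classes. For a shallow agent they extend through her pivot, or comprise all her classes if she has no pivot. There are at most $nT$ early classes, and $X$ has nonnegative gain on each. Partition $X$ into pieces by applying Lemma 4 to these classes.

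For each deep $i$, choose $b_i\in\{b_{i,h}:h\in H_i^-\}$. Each agent has $n$ distinct options, so the choices can be made distinct. For each deep $i$, select the piece containing $b_i$. For each shallow agent with a pivot, select a piece with positive gain on that pivot.

Let $Z$ be the union of the selected pieces. It is a move of size at most $n\gamma$. It has nonnegative gain on every early class, and positive gain on the pivot of every shallow agent that has one.

*Step 3: exchanging members.* For each deep $i$, choose $b_i'\in\{b_{i,h}:h\in H_i^+\}\setminus Z$. At least $n$ options remain for each agent, so these choices can also be made distinct. Obtain $Y$ from $Z$ by replacing every $b_i$ with $b_i'$. All these alternatives are members, so $Y$ is a move, and $|Y|=|Z|<|X|$.

Replacing $b_i$ with $b_i'$ changes the gain on a set $U$ by $\mathbf 1[b_i\in U]-\mathbf 1[b_i'\in U]$. By (1), this change is nonnegative for every upper set $U_j^t$ with $t\le T$. There are three kinds of agents.

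- A deep agent $j$ has $g_Y(U_j^t)\ge0$ for all $t\le T$. Since $b_j\in U_j^T$ and $b_j'\notin U_j^T$, she also has $g_Y(U_j^T)>0$. She is strictly better off.
- A shallow agent with a pivot has nonnegative gains before it and a positive gain at it. She is strictly better off.
- A shallow agent without a pivot has no negative gain. She accepts $Y$.

Since $X$ is improving, some agent has a pivot and is thus of one of the first two kinds. Hence $Y$ is an improving move smaller than $X$, a contradiction. ∎

The proof gives no explicit value of $f(n)$. The next result shows that the exponent of any such algorithm must depend on $n$ unless FPT = W[1], and that ties are the reason.

**Theorem 6.** *Deciding whether a committee is DL-dominated is W[1]-hard with parameter $n$. For strict preferences, it can be decided in time $4^n\,\mathrm{poly}(n,m)$.*

*Proof.* We reduce from Multicoloured Clique, which is W[1]-hard in the number $q$ of colours (Fellows et al., 2009). It asks for a clique with one vertex from each colour class $V_1,\dots,V_q$. Assume $q\ge2$, and let $F_{cd}=F_{dc}$ be the set of edges between $V_c$ and $V_d$.

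The outsiders are the vertices and one alternative $\alpha_{cd}=\alpha_{dc}$ for each pair of colours. The members are the edges and one alternative $\beta_c$ for each colour. The *groups* $V_c\cup\{\beta_c\}$ and $F_{cd}\cup\{\alpha_{cd}\}$ partition $A$. We use the following $O(q^2)$ agents.

1. For each group, there is a dichotomous agent with that group as her top class.
2. For each ordered pair $c\ne d$, there is a dichotomous agent with top class $\{\alpha_{cd},\beta_c\}$.
3. For each ordered pair $c\ne d$, two agents rank $V_c\cup F_{cd}$ strictly, above one class containing everything else. They list $V_c$ in opposite orders, and each vertex is followed immediately by its incident edges in $F_{cd}$.

Let $X$ be improving. Its gains on the groups are nonnegative and sum to zero, so all are zero. Thus $X$ contains one vertex of $V_c$ if $\beta_c\in X$, and none otherwise. The same relation holds between $F_{cd}$ and $\alpha_{cd}$.

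If $X$ contains $e\in F_{cd}$, each agent in item 3 for $(c,d)$ must rank a vertex of $X\cap V_c$ above $e$. There is only one such vertex and the two vertex orders are opposite, so it is an endpoint of $e$. In particular, the nonempty move $X$ contains a vertex.

Whenever $X$ contains a vertex of colour $c$, it contains $\beta_c$, and hence every $\alpha_{cd}$ by item 2. It then contains an edge of every $F_{cd}$ and a vertex of every colour. Applying this to every colour shows that the vertices of $X$ form a multicoloured clique.

Conversely, take the vertices and edges of such a clique, together with all $\alpha_{cd}$ and $\beta_c$. This move leaves the agents in items 1 and 2 indifferent and makes those in item 3 strictly better off.

Now suppose that preferences are strict and $W\ne A$. A nonempty move is improving exactly when every agent's favourite element of it is an outsider. Let $P$ be the set of the agents' favourite outsiders, so $|P|\le n$. Let $M$ be the set of members that every agent ranks below her favourite outsider. An improving move uses only members from $M$.

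If $|M|\ge|P|$, then $P$ together with any $|P|$ elements of $M$ is improving. Otherwise $|M|<n$. For each nonempty $B\subseteq M$, test whether there are at most $|B|$ outsiders such that each agent prefers one of them to all of $B$. Such a set can be padded to size $|B|$, because $|P|>|B|$. Each test is a set cover problem on the $n$ agents, which dynamic programming over subsets solves in time $2^n\,\mathrm{poly}(n,m)$. ∎

## 7 Upward Lexicographic Set Extension

By Remark 2, mirroring exchanges DL with UL while preserving the number of agents and the moves. It also maps the DL-easy families onto the UL-easy families. Theorems 4–6 therefore give the following results.

**Corollary 1.** *If the shapes of a profile form a UL-easy family, then UL-efficiency can be tested, and a Pareto improvement found if one exists, in polynomial time. On all other families, testing is uniformly hard.*

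**Corollary 2.** *With $n$ agents, every UL-dominated committee has an improving move of size at most $f(n)$, so testing UL-efficiency is in P for every fixed $n$. Deciding UL-domination is W[1]-hard with parameter $n$, and takes time $4^n\,\mathrm{poly}(n,m)$ for strict preferences.*

**Example 2.** Let the number of agents be unbounded.

- The formats $(2,*)$ and $(*,2)$ are each tractable under all three extensions. Allowing both makes testing coNP-complete.
- For the format $(2,*,1)$, testing is in P under RS and coNP-complete under DL and UL.
- For the formats $(2,*)$ and $(1,*,1)$ together, testing is in P under RS and DL, and coNP-complete under UL.

## 8 Conclusions

We classified the testing of Pareto optimality under RS, DL and UL by the shapes of the ballots and by the number of agents. Three strict rankings suffice for hardness under RS, whereas any fixed number of weak orders is tractable under DL and UL. The main question left open is the growth of $f(n)$ in Theorem 5. It would also be interesting to determine the complexity of testing on domains that are not defined by shapes, such as single-crossing profiles.
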